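\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ERB}{G_{\mathrm{bip}}}
\newcommand{\aS}{\alpha_{\mathrm{STAT}}}
\newcommand{\aC}{\alpha_{\mathrm{COMP}}}
\newcommand{\Time}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HP}{\textup{\textsf{(P)}}}
\newcommand{\HPP}{\textup{\textsf{(P+)}}}
\newcommand{\HL}{\textup{\textsf{(LWE)}}}

\title{Lopsided Independent Sets in Random Bipartite Graphs:\\
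Conditional Hardness for Unrestricted Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to find large $\gamma$-balanced independent sets in the random bipartite graph $\ERB(n,p)$. For constant $p$ and $\gamma$, Dhawan, K{\i}z{\i}lda\u{g} and Maitra showed that online algorithms stop at $\aC=(\log_b n)/\gamma$, where $b=1/(1-p)$. This is a factor $1-\gamma$ below the optimum, and they conjectured that all polynomial-time algorithms stop there. We prove lower bounds for unrestricted algorithms when $\gamma$ is small, assuming that noisy linear equations are hard to solve. Our bounds concern the random graph itself, with nothing planted.

First, we show that the conjectured threshold is the true one in a very dense regime, where the gap is a single vertex on the smaller side of the set. Let $b^{\ell}=n/\log^3 n$ and $\gamma=1/(\ell+1)$, where $\ell\le \log n/(\log\log n)^3$ is at least a large constant, and consider exactly balanced sets. The greedy algorithm reaches $\aC$ up to rounding, and larger sets exist. Assuming that noisy $k$-sparse parities in dimension $d$ take time $d^{\Omega(k)}$ to learn, finding any larger set takes time $n^{\Theta(1/\gamma)}$.

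Second, under the same assumption, for every constant $p$ and every sufficiently small $\gamma$, finding a largest $\gamma$-balanced independent set takes time $n^{\Omega(1/\gamma)}$ for infinitely many $n$. Here $\gamma$ may decrease as fast as $(\log\log n)^2/\log n$. When $\gamma\log\log n$ is small, both lower bounds also follow from the exponential hardness of learning with errors, at the cost of a factor $\log\log n$ in the exponent. The conjecture for constant $p$ and $\gamma$ remains open.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the complexity of finding large independent sets in a random graph, with no restriction on how the algorithm operates.

The largest independent set of $G(n,\frac12)$ has about $2\log_2 n$ vertices with high probability (whp), and the greedy algorithm finds about half as many~\cite{GM75}. Karp~\cite{Kar76} asked whether an efficient algorithm can do better by a constant factor. The expected answer is no. The evidence comes mostly from theorems about particular classes of algorithms, for this problem and its sparse analogue: local algorithms~\cite{GS14,RV17}, low-degree polynomials~\cite{Wei22}, and online algorithms~\cite{GKW25}. These theorems are based on the Overlap Gap Property (OGP). They identify the greedy value precisely, but each says nothing about algorithms outside its class.

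A statement about all efficient algorithms needs a hardness assumption. Ideally, the assumption should be one that is studied for other reasons and does not itself concern cliques or independent sets. We therefore ask:
\begin{quote}
\emph{Is there an independent set problem on Erd\H{o}s--R\'enyi graphs for which a standard assumption implies that the greedy value is the computational threshold?}
\end{quote}
We give such a problem. It is a regime of the balanced independent set problem in random bipartite graphs, and the freedom to take the balance parameter small is what makes the reduction possible.

\subsection{Balanced Independent Sets}

The graph $\ERB(n,p)$ has sides $L$ and $R$ of size $n$, and contains each pair in $L\times R$ independently with probability $p$. Throughout, $q=1-p$, $b=1/q$, and $\log$ denotes $\log_2$.

\begin{definition}
Let $\gamma\in(0,\frac12]$. An independent set $I$ is \emph{$\gamma$-balanced} if the number of its vertices on one of the two sides differs from $\gamma|I|$ by less than $1$. It is \emph{exactly $\gamma$-balanced} if this number equals $\gamma|I|$.
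\end{definition}

The first notion is used in~\cite{DKM25} and the second in~\cite{DDK26}. Building on the work of Perkins and Wang~\cite{PW24} on sparse graphs, Dhawan, K{\i}z{\i}lda\u{g} and Maitra~\cite{DKM25} considered the thresholds
\[
\aS\coloneqq\frac{\log_b n}{\gamma(1-\gamma)}\qquad\text{and}\qquad \aC\coloneqq\frac{\log_b n}{\gamma}.
\]
For constant $p$ and $\gamma$, they proved that to leading order the optimum is $\aS$ and the best online algorithm achieves $\aC$. They proposed the following.

\begin{conjecture}[\cite{DKM25}]\label{conj}
For constant $p,\gamma$ and $\epsilon>0$, a $\gamma$-balanced independent set of size $(1+\epsilon)\aC$ in $\ERB(n,p)$ cannot be found whp in polynomial time.
\end{conjecture}

The two thresholds approach each other as $\gamma\to0$. We show that crossing from one to the other remains hard, and that in this limit the hardness can be traced to noisy linear equations.

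\subsection{Summary of Main Results}

We use two assumptions, stated formally in Section~\ref{sec:setting}. The \emph{parity hypothesis} says that learning a noisy parity of $k\le\log d$ out of $d$ bits takes time $d^{\Omega(k)}$. The \emph{LWE hypothesis} says that learning with errors, with polynomial modulus and inverse polynomial noise, takes exponential time.

Our first result answers the question above.

\begin{theorem}[Informal, see Theorem~\ref{thm:sharp}]\label{thm:sharp-informal}
Let $\ell\le\log n/(\log\log n)^3$ be at least a large constant, let $b^\ell=n/\log^3n$, and let $\gamma=1/(\ell+1)$. Among exactly $\gamma$-balanced independent sets, whp the greedy algorithm reaches $\aC$ and a set of size $\aS$ exists, both up to rounding. Under the parity hypothesis, finding such a set of any size above $\aC$ takes time $n^{\Omega(1/\gamma)}$.
\end{theorem}

Exhaustive search takes time $n^{O(1/\gamma)}$, so the exponent is optimal up to a constant factor. If $\ell\to\infty$, however slowly, the bound is superpolynomial and $\aC$ is the threshold for polynomial time. The factor $1/(1-\gamma)$ found in~\cite{PW24,DKM25} for restricted algorithms is then the gap for all efficient algorithms. In this regime $p\to1$, and the gap is the difference between $\ell$ and $\ell+1$ vertices on the smaller side of the set.

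Our second result applies to every constant density, including $p=\frac12$. It concerns the optimum rather than $\aC$.

\begin{theorem}[Informal, see Theorem~\ref{thm:constant}]\label{thm:constant-informal}
Fix $p\in(0,1)$. Let $N$ be large and let $\gamma\ge(\log\log N)^2/\log N$ be at most a small constant. Under the parity hypothesis, there is $n=\Theta(N)$ for which finding a largest $\gamma$-balanced independent set in $\ERB(n,p)$ takes time $n^{\Omega(1/\gamma)}$.
\end{theorem}

In particular, no single polynomial bounds the running time for all $\gamma$. Under the LWE hypothesis, both theorems hold with the bound $n^{\Omega(1/(\gamma\log\log n))}$, provided that $\gamma\log\log n$ is at most a small constant.

Neither theorem proves Conjecture~\ref{conj}, in which $p$, $\gamma$ and $\epsilon$ are all fixed.

\subsection{Proof Overview}

Suppose that an algorithm $\A$ finds an independent set with $s$ vertices in $L$ and $t$ vertices in $R$, where $s\approx t/\gamma$. We use $\A$ to find $k$ hidden coordinates, one in each of $k$ lists, from noisy samples of their sum.

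\paragraph{Building a graph}
Every coordinate is assigned a group of about $t/k$ vertices of $R$. The $k$ hidden groups together form a set $T$ of size $t$. Each vertex $u\in L$ is built from a batch of samples, and $u$ has no edge to a group when the corresponding coordinate is small throughout the batch. This happens with probability $\pi\approx q^{t/k}$, as in $\ERB(n,p)$. Any $k-1$ of the hidden groups behave independently. However, we can arrange for the hidden coordinates to sum to nearly zero, so if $k-1$ of them are small then the last tends to be small too. The chance that $u$ has no edge to $T$ is thereby multiplied by $\pi^{-\Omega(1)}$.

\paragraph{The role of $\gamma$}
At the statistical threshold, a fixed $t$-set has about $n^{-\gamma}$ common non-neighbors in expectation. To give $T$ as many as $s$ of them, we need to gain only a factor of about $n^{\gamma}$. Our gain is $\pi^{-\Omega(1)}=n^{\Omega(1/k)}$, so we can afford $k=\Theta(1/\gamma)$.

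\paragraph{Change of measure}
The algorithm $\A$ is guaranteed to work only on $\ERB(n,p)$, and it may prefer other solutions to $T$. We therefore write down the likelihood ratio of our graph with respect to $\ERB(n,p)$. Every common non-neighbor of $T$ contributes a large factor. The other vertices contribute factors close to $1$, whose deviations nearly cancel. A negative moment bound shows that the cancellation persists even on the rare event that $\A$ selects $T$. It follows that $\A$ returns $T$ with probability roughly $1/\mu$, where $\mu$ is the expected number of solutions, and repeating the experiment reveals the hidden coordinates.

\subsection{Open Problems}

\paragraph{Constant $\gamma$}
Since any $k-1$ hidden groups are independent, our gain cannot exceed about $1/\pi$. This limits $k$ to $O(1/\gamma)$. A superpolynomial lower bound for a fixed $\gamma$ would need a different way of hiding $T$.

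\paragraph{The Lower Half of the Gap}
Our reduction pays for the number of solutions. Even under the stronger hypothesis \HPP{} of Section~\ref{sec:setting}, it reaches only sizes beyond the midpoint of $\aC$ and $\aS$ (Remark~\ref{rem:half}). It would be interesting to cover a regime in which the gap consists of two vertices on the smaller side.

\paragraph{Sparse Graphs}
Our reduction gives nothing for $\ERB(n,d/n)$ with constant $d$, the setting of~\cite{PW24}.

\section{Reductions and Random Optimization: Prior Work}

\paragraph{Restricted models}
The online OGP method of~\cite{GKW25} was extended to bipartite graphs in~\cite{DKM25} and to hypergraphs in~\cite{DDK26}. Algorithms that make few edge queries were studied in~\cite{FGN20}, and the largest clique they can find was recently determined in~\cite{RR26}. For a fixed pattern at its appearance threshold, Rossman~\cite{Ros08} and Li, Razborov and Rossman~\cite{LRR17} proved average-case lower bounds against bounded-depth circuits. For fixed $\ell$, Theorem~\ref{thm:sharp-informal} has a similar form. After complementing the graph, it says that finding $K_{\ell(\ell+1),\,\ell+1}$ just above its threshold takes time $n^{\Omega(\ell)}$. Our bound is conditional, but it applies to all algorithms.

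\paragraph{Reductions}
\emph{Counting} cliques and bicliques in random graphs is hard under worst-case assumptions~\cite{BBB21,HS21}, but these results do not address finding a single copy. Feige~\cite{Fei02} derived hardness of approximating balanced bicliques from a hypothesis on random formulas, using instances that are not Erd\H{o}s--R\'enyi graphs. Vafa and Vaikuntanathan~\cite{VV25} based the hardness of the symmetric perceptron and of number partitioning on lattice problems. Noisy linear equations have also been reduced to tensor problems~\cite{BBTV24,BH26}. We know of no published reduction from noisy linear equations to finding independent sets in an unplanted Erd\H{o}s--R\'enyi graph.

\paragraph{Ideas used in the proof}
The comparison of a planted graph with an unplanted one through the number of solutions is due to Juels and Peinado~\cite{JP00}. Noisy parities have been used to prove the hardness of learning a function through its high-degree Fourier coefficients~\cite{KKMS08}. Biased bits that are $(k-1)$-wise independent, with a modified probability of being all ones, appear in the planted orthogonal vectors problem~\cite{KPR25}. There the probability is lowered, whereas we raise it. Splitting one sparse bit into several denser bits is a form of graph cloning~\cite{BBH19}. Finally, Section~\ref{sec:lwe} adapts known arguments for LWE with binary and sparse secrets~\cite{GKPV10,Mic18,GVV22}.

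\section{Main Results}

An \emph{$(s,t)$-set} is an independent set with $s$ vertices in $L$ and $t$ vertices in $R$. The expected number of $(s,t)$-sets in $\ERB(n,p)$ is
\[
\mu(s,t)\coloneqq\binom ns\binom nt q^{st}.
\]

\subsection{Algorithmic Setting}\label{sec:setting}

Algorithms are randomized and may be non-uniform, so numerical parameters can be built in. Running time means the maximum over all inputs, and it is at least the number of samples used. We describe our reductions with real numbers and ignore the exponentially small effect of rounding them to $n^{O(1)}$ bits.

\begin{definition}
In the problem $\mathrm{Par}(d,k,\eta)$ there is a hidden set $J\subseteq[d]$ of size $k$. The algorithm may draw independent samples $(x,\sum_{j\in J}x_j+e)$, where $x\in\Z_2^d$ is uniform and $e\sim\mathrm{Ber}(\eta)$ is independent of $x$. For every $J$, it must output $J$ with probability at least $\frac23$.
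\end{definition}

An \emph{LWE sample} in dimension $\lambda$, with modulus $Q$ and noise $\alpha$, is a pair $(c,\langle c,\zeta\rangle/Q+e)\in\Z_Q^\lambda\times\R/\Z$. Here $c$ is uniform and $e\sim N(0,\alpha^2)$, while the secret $\zeta\in\Z_Q^\lambda$ is uniform and shared by all samples. Each of our lower bounds uses one of the following hypotheses.

\begin{description}
\item[\HP] There are $\eta\in(0,\frac12)$, $\kappa>0$ and $k_0$ such that $\mathrm{Par}(d,k,\eta)$ requires time $d^{\kappa k}$ for all large $d$ and all $k_0\le k\le\log d$.
\item[\HPP] For all $\eta\in(0,\frac12)$ and $\delta>0$ there is $k_0$ such that, for each fixed $k\ge k_0$, $\mathrm{Par}(d,k,\eta)$ requires time $d^{(1/2-\delta)k}$ for all large $d$.
\item[\HL] There is $\kappa>0$ such that, for all large $\lambda$, no algorithm running in time $2^{\kappa\lambda}$ distinguishes LWE samples with $Q=\lambda^3$ and $\alpha=\lambda^{-2}$ from uniform samples with advantage $2^{-\kappa\lambda}$.
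\end{description}

Noisy sparse parity is a central problem of learning theory, and learning juntas and DNF formulas under the uniform distribution reduces to it~\cite{FGKP09}. The known algorithms~\cite{GRV11,Val15} take time at least about $d^{k/2}$, and \HPP{} says that this exponent cannot be improved. Exponential hardness of LWE, with no limit on the number of samples, is also the assumption of~\cite{BBTV24}. It is supported by Regev's quantum reduction from worst-case lattice problems~\cite{Reg09}.

\subsection{Hardness Results}

When $1/\gamma$ is an integer, the sizes of exactly $\gamma$-balanced sets are the multiples of $1/\gamma$.

\begin{theorem}\label{thm:sharp}
Let $\ell$ and $a$ be integers with $2\le\ell\le\log n/(\log\log n)^3$ and $\ell/2<a\le\ell$. Define $p$ and $\gamma$ by
\[
b^\ell=\frac{n}{\log^3n}\qquad\text{and}\qquad\gamma=\frac1{a+1}.
\]
Then $\ell/\gamma\le\aC\le(\ell+o(1))/\gamma$, and the following hold for $\ERB(n,p)$ as $n\to\infty$.
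\begin{enumerate}[label=\textup{(S\arabic*)}]
\item\label{S1} An online algorithm running in polynomial time finds an exactly $\gamma$-balanced independent set of size $\ell/\gamma$ whp.
\item\label{S2} Whp there is one of size $(\ell+1)/\gamma$, and it can be found in time $n^{\ell+O(1)}$.
\end{enumerate}
Now let $n$ be large. Suppose that an algorithm running in time $\Time$ outputs an exactly $\gamma$-balanced independent set of size greater than $\aC$ with probability $\epsilon>0$.
\begin{enumerate}[label=\textup{(S\arabic*)},start=3]
\item\label{S3} Under \HP, there is a constant $c>0$ such that $\Time/\epsilon\ge n^{c\ell}$ whenever $\ell\ge1/c$ and $a\ge(1-c)\ell$.
\item\label{S4} Under \HL, there is a constant $c>0$ such that $\Time/\epsilon\ge n^{c\ell/\log\log n}$ whenever $a=\ell\ge(\log\log n)/c$.
\item\label{S5} Under \HPP, for every $\delta>0$ and every fixed $\ell\ge\ell_0(\delta)$, we have $\Time/\epsilon\ge n^{\delta\ell/4}$ whenever $a\ge(\frac12+\delta)\ell$.
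\end{enumerate}
\end{theorem}

See Section~\ref{sec:sharp} for the proof. Theorem~\ref{thm:sharp-informal} is the case $a=\ell$, in which $\aS=(\ell+1+o(1))/\gamma$. Since the bounds are on $\Time/\epsilon$, they also rule out fast algorithms with a small probability of success.

\begin{remark}\label{rem:half}
The size $(\ell+1)/\gamma$ lies a fraction $a/\ell-o(1)$ of the way from $\aC$ to $\aS$. Thus \ref{S5} applies as soon as this size is past the midpoint of the gap by a constant margin.
\end{remark}

We next turn to constant densities.

\begin{theorem}\label{thm:constant}
Fix $p\in(0,1)$. Let $N$ be large and let $(\log\log N)^2/\log N\le\gamma\le\frac14$. There are integers $n\in[N,\lceil5b\rceil N]$ and $m=(1+o(1))\aS$ such that $\ERB(n,p)$ contains a $\gamma$-balanced independent set of size $m$ whp, and the following holds. Suppose that an algorithm running in time $\Time$ outputs a $\gamma$-balanced independent set of size at least $m$ with probability $\epsilon>0$.
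\begin{enumerate}[label=\textup{(C\arabic*)}]
\item\label{C1} Under \HP, there is a constant $c>0$ such that $\Time/\epsilon\ge n^{c/\gamma}$ whenever $\gamma\le c$.
\item\label{C2} Under \HL, there is a constant $c>0$ such that $\Time/\epsilon\ge n^{c/(\gamma\log\log n)}$ whenever $\gamma\le c/\log\log n$.
\end{enumerate}
\end{theorem}

See Section~\ref{sec:constant} for the proof. The theorem covers every algorithm that finds a largest $\gamma$-balanced independent set with probability bounded away from zero.

\subsection{The Reduction}

Both theorems follow from one unconditional reduction. It starts from the following problem.

\begin{definition}\label{def:listsum}
In the \emph{list-sum problem} with $k$ lists of length $M$, there is a hidden $\sigma\in[M]^k$. The algorithm may draw independent samples
\[
(x,y),\qquad x=(x_{i,v})\text{ uniform in }\Gamma^{k\times M},\qquad y=\sum_{i=1}^kx_{i,\sigma_i}+e,
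\]
where the noise $e$ is independent of $x$. For every $\sigma$, it must output $\sigma$ with probability at least $\frac23$. We consider two versions, each with a \emph{rate} $\rho\in(0,1)$.
\begin{itemize}
\item The \emph{parity version}: $\Gamma=\Z_2$, $e\sim\mathrm{Ber}(\eta)$ for a fixed $\eta\in(0,\frac12)$, and $\rho=\log(2-2\eta)$.
\item The \emph{Gaussian version}: $\Gamma=\R/\Z$, $e\sim N(0,\tau^2)$ with $\tau=1/(8k^2)$, and $\rho=\frac12$.
\end{itemize}
\end{definition}

From now on, every $O(1)$ in an exponent of $n$ denotes an absolute constant.

\begin{theorem}\label{thm:reduction}
Fix either version of the list-sum problem and let $n$ be large. Let $p\in(0,1)$ be arbitrary, let $2\le k\le t\le s\le\sqrt n$, and set
\begin{equation}\label{eq:Delta}
\Delta\coloneqq\frac{b^{\rho\lfloor t/k\rfloor}}{18\,stk\ln n},\qquad \xi\coloneqq\max\Bigl\{1,\ \frac{s\,b^t}{n\Delta}\Bigr\}.
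\end{equation}
Suppose that $\Delta\ge1$, and that an algorithm running in time $\Time$ finds an $(s,t)$-set in $\ERB(n,p)$ with probability at least $\epsilon\ge n^{-t}$. Then the list-sum problem with $k$ lists of length $\lfloor n/t\rfloor$ can be solved in time
\[
n^{O(1)}\cdot\mu(s,t)\,\xi^s\cdot\frac{\Time}{\epsilon}.
\]
\end{theorem}

Here $\Delta$ is the gain that we can use, and $sb^t/n$ is the gain needed to give a $t$-set $s$ common non-neighbors. Except in the proof of \ref{S5}, we will have $\xi=1$. The hypotheses enter only through the next statement.

\begin{proposition}\label{prop:source}
Let $n$ be large, let $2\le k\le t\le\log^2n$ with $k\le\frac12\log n$, and consider $k$ lists of length $M=\lfloor n/t\rfloor$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{Pa} Under \HP, if $k\ge k_0$, the parity version with the noise $\eta$ of \HP{} requires time $n^{\kappa k/2-O(1)}$.
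\item\label{Pb} Under \HPP, for all $\eta,\delta$ and each fixed $k=t\ge k_0(\eta,\delta)$, the parity version requires time $n^{(1/2-\delta)k-O(1)}$.
\item\label{Pc} Under \HL, the Gaussian version requires time $n^{\kappa k/(21\log\log n)-O(1)}$.
\end{enumerate}
\end{proposition}

\section{Existence at the First Moment Threshold}

Theorem~\ref{thm:reduction} loses a factor $\mu(s,t)$, so we need solutions to exist as soon as $\mu(s,t)$ is large. This requires a finer second moment estimate than the one in~\cite{DKM25}.

\begin{lemma}\label{lem:exist}
Let $2\le t\le s\le n/2$. If $\mu(s,t)\ge1$ and $\log\binom nt\ge8s\log s$, then the probability that $\ERB(n,p)$ has no $(s,t)$-set is at most
\[
\frac1{\mu(s,t)}+s^2\binom nt^{-1/(2s)}.
\]
\end{lemma}

\begin{proof}
Let $X$ count the $(s,t)$-sets. Let $i$ be the intersection size of two independent uniform $s$-subsets of $L$, and define $j$ likewise for $t$-subsets of $R$. Then $\E[X^2]/\E[X]^2$ is the average of $b^{ij}$. The terms with $ij=0$ contribute at most $1$. A given value of $i$ has probability at most $\binom si^2/\binom ni$, and similarly for $j$. By Chebyshev's inequality,
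\begin{equation}\label{eq:cheb}
\Prb[X=0]\le\sum_{i=1}^s\sum_{j=1}^t\frac{\binom si^2\binom tj^2}{\mu(i,j)}.
\end{equation}

Write $x=i/s$, $y=j/t$, $A=\log\binom ns$ and $B=\log\binom nt$, so that $A\ge B$. Set
\[
\theta\coloneqq x(1-y)+y(1-x)=x(1-x)+y(1-y)+(x-y)^2.
\]
The function $i\mapsto\log\binom ni$ is concave and vanishes at $0$. Also, $\mu(s,t)\ge1$ means that $st\log b\le A+B$. Hence
\[
\log\mu(i,j)\ge xA+yB-xy(A+B)=x(1-y)A+y(1-x)B\ge\theta B.
\]
Next, $\binom si\le s^{\min\{i,s-i\}}\le s^{2sx(1-x)}$, and in the same way $\binom tj\le s^{2sy(1-y)}$. The numerator in~\eqref{eq:cheb} is therefore at most $s^{4s\theta}\le2^{\theta B/2}$, and each term is at most $2^{-\theta B/2}$.

If $i<s$, then $\theta$ is a convex combination of $x$ and $1-x$, so $\theta\ge1/s$. If $i=s$ and $j<t$, then $\theta=1-y\ge1/s$. The remaining term, $(i,j)=(s,t)$, equals $1/\mu(s,t)$. Summing gives the result.
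\end{proof}

\section{From Noisy Sums to Graphs: Proof of Theorem~\ref{thm:reduction}}

Let $M=\lfloor n/t\rfloor$ and fix the hidden $\sigma\in[M]^k$. Choose integers $g_1,\dots,g_k\in\{\lfloor t/k\rfloor,\lceil t/k\rceil\}$ with sum $t$, and set
\[
\pi_i\coloneqq q^{g_i},\qquad\pi\coloneqq q^{\lfloor t/k\rfloor}.
\]
Thus $\pi_i\le\pi$ and $\prod_i\pi_i=q^t$. We also set
\[
D\coloneqq\min\Bigl\{\Delta,\ \frac{s}{nq^t}\Bigr\},\qquad\nu\coloneqq Dnq^t=\frac s\xi.
\]
Since $\Delta\ge1$, $\rho<1$ and $D\le\Delta$, the definition~\eqref{eq:Delta} gives
\begin{equation}\label{eq:small}
k\pi\le\frac12,\qquad \pi D\le\frac1{18\,stk\ln n},\qquad D\le\frac{\pi^{-\rho}}{2k}-1.
\end{equation}
Finally, define $\psi\colon\{0,1\}^k\to\R$ by
\[
\psi(z)\coloneqq\prod_{i=1}^k\frac{z_i-\pi_i}{1-\pi_i}.
\]
For the all-ones vector $\one$ we have $\psi(\one)=1$, while $|\psi(z)|\le2\pi$ for every $z\ne\one$.

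\subsection{Tilted Bits}

\begin{lemma}\label{lem:bits}
From $O(\log(1/\pi))$ samples, and without knowing $\sigma$, one can generate an array $Z\in\{0,1\}^{k\times M}$ whose law has density
\[
1+D\,\psi(Z_{1,\sigma_1},\dots,Z_{k,\sigma_k})
\]
with respect to the product measure in which $Z_{i,v}\sim\mathrm{Ber}(\pi_i)$.
\end{lemma}

\begin{proof}
Given a sample $(x,y)$, subtract $y$ from every entry of the first list, and call the resulting array $x'$. Its hidden entries $x'_{i,\sigma_i}$ satisfy
\[
x'_{1,\sigma_1}=-e-\sum_{i\ge2}x'_{i,\sigma_i}.
\]
Any $k-1$ of the hidden entries are independent and uniform. Conditionally on $e$ and on the hidden entries of $x$, the value $y$ is fixed. So the other entries of $x'$ are independent, uniform, and independent of the hidden ones.

We now choose $\beta\in(0,1)$ and sets $B_1,\dots,B_k\subseteq\Gamma$, each of uniform measure $|B_i|\ge\beta$, such that
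\[
K_0\coloneqq\frac{\Prb[x'_{i,\sigma_i}\in B_i\text{ for all }i]}{\prod_i|B_i|}\ \ge\ \beta^{-\rho}.
\]
\begin{itemize}
\item In the parity version, take $\beta=\frac12$ and $B_i=\{0\}$. Then $K_0=2(1-\eta)=\beta^{-\rho}$.
\item In the Gaussian version, take $\beta=1/(4k^2)=2\tau$. Let $B_1=[-k\beta/2,k\beta/2]$, and let $B_i=[-\beta/2,\beta/2]$ for $i\ge2$. If $|e|\le\tau$ and the last $k-1$ hidden entries lie in their sets, then so does the first. As $\Prb[|e|\le\tau]\ge\frac12$, we get $K_0\ge1/(2k\beta)=2k=\beta^{-\rho}$.
\end{itemize}
In both cases $\beta^\rho\ge1/(2k)$.

Let $w$ be the largest integer with $\beta^w\ge\pi$, and form $w$ independent arrays $x'$. Set $Z_{i,v}=1$ if the $(i,v)$ entry lies in $B_i$ in all $w$ arrays and, in addition, an independent coin with success probability $\pi_i/|B_i|^w\le1$ succeeds. Otherwise set $Z_{i,v}=0$.

Then $Z_{i,v}\sim\mathrm{Ber}(\pi_i)$, and $Z$ has the same independence properties as $x'$. The density of its law is thus a function $f$ of the hidden bits alone, and
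\[
f(\one)=K_0^w\ge\beta^{-\rho w}\ge(\beta/\pi)^{\rho}\ge\frac{\pi^{-\rho}}{2k}.
\]
Expand $f$ in the orthogonal basis $\prod_{i\in I}(z_i-\pi_i)$, $I\subseteq[k]$. By $(k-1)$-wise independence, only $I=\varnothing$ and $I=[k]$ can have nonzero coefficients. Hence $f=1+(f(\one)-1)\psi$.

By~\eqref{eq:small}, $D\le f(\one)-1$. We keep $Z$ with probability $D/(f(\one)-1)$, and otherwise replace it with a draw from the product measure. The resulting density is $1+D\psi$.
\end{proof}

\subsection{Building the Graph}

Let $\A$ be the algorithm in Theorem~\ref{thm:reduction}. One \emph{trial} proceeds as follows.

\begin{enumerate}
\item Choose uniformly at random disjoint sets $R_{i,v}\subseteq R$ with $|R_{i,v}|=g_i$, for $i\in[k]$ and $v\in[M]$. This is possible because $tM\le n$.
\item Independently for each $u\in L$, generate an array $Z^u$ by Lemma~\ref{lem:bits}, and choose the edges at $u$ as follows.
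\begin{itemize}
\item If $Z^u_{i,v}=1$, put no edge between $u$ and $R_{i,v}$.
\item If $Z^u_{i,v}=0$, include these $g_i$ edges independently with probability $p$, conditioned on at least one being present.
\item Join $u$ to each remaining vertex of $R$ independently with probability $p$.
\end{itemize}
\item Run $\A$ on the resulting graph. If its output meets $R$ in a set of the form $\bigcup_iR_{i,\hat\sigma_i}$, record $\hat\sigma$ as a candidate.
\end{enumerate}

Let $T=\bigcup_iR_{i,\sigma_i}$, which is a uniformly random $t$-subset of $R$. For $u\in L$, let $z^u\in\{0,1\}^k$ indicate which of the sets $R_{i,\sigma_i}$ contain no neighbor of $u$.

If the arrays $Z^u$ were drawn from the product measure, step 2 would produce $\ERB(n,p)$, independently of step 1. We write $\Prb_0$ and $\E_0$ for that experiment. Each $Z^u$ is determined by the graph and the sets $R_{i,v}$. By Lemma~\ref{lem:bits}, the actual trial therefore has density
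\begin{equation}\label{eq:W}
W\coloneqq\prod_{u\in L}\bigl(1+D\psi(z^u)\bigr)=(1+D)^{|\{u\,:\,z^u=\one\}|}\cdot V,\qquad V\coloneqq\prod_{u\,:\,z^u\ne\one}\bigl(1+D\psi(z^u)\bigr),
\end{equation}
with respect to $\Prb_0$.

\subsection{Change of Measure}

Under $\Prb_0$, the algorithm selects $T$ with probability at most $1/\binom nt$. We need a lower bound on $V$ that fails even more rarely.

\begin{lemma}\label{lem:V}
$\Prb_0[V<e^{-\nu-2}]\le n^{-3t}$.
\end{lemma}

\begin{proof}
Under $\Prb_0$, the vectors $z^u$ are independent copies of a vector $z$ with independent $\mathrm{Ber}(\pi_i)$ coordinates. Let $Y=D\psi(z)$ if $z\ne\one$, and $Y=0$ otherwise. We have $\E_0\psi(z)=0$, $\E_0\psi(z)^2=\prod_i\frac{\pi_i}{1-\pi_i}$ and $\Prb_0[z=\one]=q^t$. Consequently
\[
\E_0Y=-Dq^t,\qquad\E_0Y^2=D^2q^t\Bigl(\prod_{i=1}^k\frac1{1-\pi_i}-1\Bigr)\le2k\pi D^2q^t,
\]
where we used $\prod_i(1-\pi_i)\ge1-k\pi\ge\frac12$.

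Set $r=3t\ln n$. By~\eqref{eq:small}, $|Y|\le2\pi D\le1/(2r)$. In this range Taylor's theorem gives $(1+Y)^{-r}\le1-rY+3r^2Y^2$. Therefore
\[
\E_0V^{-r}\le\bigl(1+rDq^t+6r^2k\pi D^2q^t\bigr)^n\le\exp\bigl(r\nu+6r^2\nu k\pi D\bigr)\le\exp(r\nu+r).
\]
The last step holds because $\nu\le s$, so that $6r\nu k\pi D\le1$ by~\eqref{eq:small}. Markov's inequality now yields
\[
\Prb_0[V<e^{-\nu-2}]\le e^{-r\nu-2r}\,\E_0V^{-r}\le e^{-r}=n^{-3t}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:trial}
A trial records $\sigma$ with probability at least
\[
P\coloneqq\frac{\epsilon}{81\sqrt s\,\mu(s,t)\,\xi^s}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event that $\A$ outputs an $(s,t)$-set whose intersection with $R$ is $T$. On $\mathcal E$, the trial records $\sigma$. Under $\Prb_0$ the set $T$ is uniform and independent of the output of $\A$, so $\Prb_0[\mathcal E]\ge\epsilon/\binom nt\ge2n^{-3t}$.

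On $\mathcal E$, at least $s$ vertices $u$ have $z^u=\one$. By~\eqref{eq:W} and Lemma~\ref{lem:V},
\[
\Prb[\mathcal E]=\E_0[W;\mathcal E]\ge D^se^{-\nu-2}\bigl(\Prb_0[\mathcal E]-n^{-3t}\bigr)\ge\frac{\epsilon\,D^se^{-\nu}}{2e^2\binom nt}.
\]
Since $s^2\le n$, we have $\binom ns\ge n^s/(2\,s!)$. Hence $1/\binom nt\ge(nq^t)^s/(2\,s!\,\mu(s,t))$. Using $Dnq^t=\nu=s/\xi\le s$ and $s!\le e\sqrt s\,(s/e)^s$, we conclude that
\[
\Prb[\mathcal E]\ge\frac{\epsilon}{4e^2\mu(s,t)}\cdot\frac{\nu^se^{-\nu}}{s!}\ge\frac{\epsilon}{4e^3\sqrt s\,\mu(s,t)\,\xi^s}\ge P.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Run $\lceil3/P\rceil$ independent trials. By Lemma~\ref{lem:trial}, $\sigma$ is among the candidates with probability at least $1-e^{-3}$.

We recognize it using fresh samples. The residual $y-\sum_ix_{i,\hat\sigma_i}$ equals $e$ if $\hat\sigma=\sigma$, and is uniform otherwise. Let $U=\{0\}$ in the parity version and $U=[-\frac18,\frac18]$ in the Gaussian version. In both, $\Prb[e\in U]-|U|$ is at least a positive constant. We draw $O(k\log n)$ samples and output the candidate whose residual lies in $U$ most often. By Hoeffding's inequality and a union bound over $[M]^k$, this prefers $\sigma$ to every other candidate with probability at least $\frac9{10}$. The overall success probability exceeds $\frac23$.

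By the first moment bound, $n^{-t}\le\epsilon\le\mu(s,t)\le n^{s+t}q^{st}$. This gives $\pi\ge q^t\ge n^{-3}$, so each array in Lemma~\ref{lem:bits} uses $O(\log n)$ samples. A trial and its test take time $n^{O(1)}\Time$, and the claimed bound follows.
\end{proof}

\section{Hardness of Noisy Sums: Proof of Proposition~\ref{prop:source}}

Throughout this section, $\mathcal B$ is an algorithm that solves the list-sum problem in time $\Time'$.

\subsection{The Parity Version}

Let $d=kM$, and consider an instance of $\mathrm{Par}(d,k,\eta)$. Split the coordinates at random into $k$ lists of length $M$. The hidden set meets every list with probability $M^k/\binom{kM}{k}\ge k!/k^k\ge e^{-k}$. In that case the samples are list-sum samples.

We run $\mathcal B$ on $O(e^k)$ independent splittings, and select among its answers using fresh samples as above. This works because the residual of an incorrect set is uniform. Since $e^k\le n$, we have solved $\mathrm{Par}(d,k,\eta)$ in time $n^{O(1)}\Time'$.

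For \ref{Pa}, note that $d\ge\sqrt n$ and hence $k\le\log d$. So \HP{} gives $n^{O(1)}\Time'\ge n^{\kappa k/2}$. For \ref{Pb}, we have $d\ge n/2$ and $k$ is fixed, so \HPP{} gives $n^{O(1)}\Time'\ge n^{(1/2-\delta)k}$.

\subsection{The Gaussian Version}\label{sec:lwe}

Following~\cite{GKPV10,Mic18,GVV22}, we replace the uniform arrays by LWE arrays, for which the samples carry too little information to determine $\sigma$. Set
\[
\lambda=\Bigl\lfloor\frac{k\log n}{20\log\log n}\Bigr\rfloor,\qquad Q=\lambda^3,\qquad\alpha=\frac{\tau}{k+1}.
\]
Since $\lambda\le\log^2n$, we have $Q^\lambda\le n^{0.3k}\le M^k/3$. Since $k\le\log n$, we also have $\lambda^2\ge8k^2(k+1)$ for large $n$, that is, $\lambda^{-2}\le\alpha$. By adding Gaussian noise, we may thus assume that the LWE samples in \HL{} have noise exactly $\alpha$.

Choose $\sigma\in[M]^k$ uniformly, and let $\chi\in\{0,1\}^{kM}$ be the indicator vector of the pairs $(i,\sigma_i)$. As $\|\chi\|^2=k$, the matrix $kI-\chi\chi^{\top}$ is positive semidefinite. We convert an array $X\in(\R/\Z)^{kM}$ into a sample as follows. Draw independently
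\[
h\sim N(0,\tau^2),\qquad F\sim N\bigl(0,\alpha^2(kI-\chi\chi^\top)\bigr),
\]
and output
\[
x=X+F-\frac{h}{k+1}\chi,\qquad y=\langle\chi,x\rangle+h\pmod 1.
\]
We convert $\Time'$ arrays in this way, run $\mathcal B$ on the results, and accept if it outputs $\sigma$.

\begin{enumerate}[label=\textbf{Case \arabic*:},wide]
\item \emph{The arrays are independent and uniform.} Then $x$ is uniform and independent of $h$. The pairs $(x,y)$ are list-sum samples, so we accept with probability at least $\frac23$.

\item \emph{The arrays have entries $X_{i,v}=\langle c_{i,v},\zeta\rangle/Q+E_{i,v}$.} Here the uniform vectors $c_{i,v}\in\Z_Q^\lambda$ are shared by all arrays, while each array has its own uniform $\zeta\in\Z_Q^\lambda$ and its own $E\sim N(0,\alpha^2I)$. Put
\[
E'=E+F-\frac h{k+1}\chi,\qquad e'=\langle\chi,E'\rangle+h,\qquad c_\sigma=\sum_{i=1}^kc_{i,\sigma_i}.
\]
Then, modulo $1$,
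\[
x_{i,v}=\langle c_{i,v},\zeta\rangle/Q+E'_{i,v},\qquad y=\langle c_\sigma,\zeta\rangle/Q+e'.
\]
For fixed $\sigma$, the vector $(E',e')$ is a centered Gaussian. From $\tau=(k+1)\alpha$ we get $\mathrm{Cov}(E')=(k+1)\alpha^2I$ and $\mathrm{Cov}(E',h)=-(k+1)\alpha^2\chi$. It follows that $\mathrm{Cov}(E',e')=0$ and $\mathrm{Var}(e')=(k+1)\alpha^2$. So the law of $(E',e')$ does not depend on $\sigma$.

Given the vectors $c_{i,v}$, the law of the samples therefore depends on $\sigma$ only through $c_\sigma$, which takes at most $Q^\lambda$ values. Hence we accept with probability at most $Q^\lambda/M^k\le\frac13$.
\end{enumerate}

Now suppose that we are given $kM$ challenge pairs, which are either LWE samples or uniform. Use their first components as the vectors $c_{i,v}$, and pick $j\in[\Time']$ uniformly. Generate the first $j-1$ arrays as in Case 2, take the second components of the challenge as the $j$th array, and let the remaining arrays be uniform. By telescoping over $j$, the acceptance probabilities for the two kinds of challenge differ by at least $1/(3\Time')$.

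This test runs in time $n^{O(1)}\Time'$. By \HL,
\[
n^{O(1)}\Time'\ge2^{\kappa\lambda}\ge n^{\kappa k/(21\log\log n)},
\]
which proves \ref{Pc}. \qed

\section{Sharp Threshold: Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

Write $\Lambda=\log^3n$, $t=\ell+1$ and $s=at$. Then $q^\ell=\Lambda/n$ and $s+t\le t^2\le\log^2n$. The upper bound on $\ell$ gives $\log b\ge(1-o(1))(\log\log n)^3$. In particular, $b$ exceeds every fixed power of $\log n$. Moreover,
\[
\log_bn=\ell+\frac{\log\Lambda}{\log b}\in[\ell,\ell+o(1)],
\]
which proves the claim about $\aC$.

\paragraph{Achievability}
Accept any $\ell$ vertices of $R$. Then reveal the vertices of $L$ one at a time, and accept the first $a\ell$ that have no neighbor among them. The number of eligible vertices is $\mathrm{Bin}(n,\Lambda/n)$, which is at least $\Lambda/2\ge a\ell$ whp. This proves \ref{S1}.

\paragraph{Existence}
We have $q^{st}=(\Lambda/n)^{s+at/\ell}$, and $s+at/\ell\le s+t$. Since $(n/s)^{s+t}\le\binom ns\binom nt\le n^{s+t}$, it follows that
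\begin{equation}\label{eq:mu-sharp}
\Bigl(\frac\Lambda s\Bigr)^{s+t}\le\ \mu(s,t)\ \le\ n^{t(1-a/\ell)}\Lambda^{t^2}=n^{t(1-a/\ell)+O(t/(\log\log n)^2)}.
\end{equation}
In particular, $\mu(s,t)\to\infty$. Also $\frac1s\log\binom nt\ge\frac1\ell\log(n/t)=\Omega((\log\log n)^3)$, whereas $\log s=O(\log\log n)$. By Lemma~\ref{lem:exist}, an $(s,t)$-set exists whp. It is exactly $\gamma$-balanced, and it can be found by trying all $t$-subsets of $R$. This proves \ref{S2}.

\paragraph{Impossibility}
An exactly $\gamma$-balanced set of size greater than $\ell/\gamma$ has at least $t$ vertices on one side and at least $s$ on the other. The law of $\ERB(n,p)$ is unchanged when the sides are exchanged. Running the given algorithm on both orientations, we therefore find an $(s,t)$-set with probability at least $\epsilon/2$. We may assume that $\epsilon/2\ge n^{-t}$, since otherwise $\Time/\epsilon\ge n^t/2$ and there is nothing to prove.For \ref{S3} and \ref{S4}, take $k=\lfloor\rho t/4\rfloor$. If $c$ is small, then $k\ge\rho t/8$ and $k$ exceeds any prescribed constant. Since $\rho\lfloor t/k\rfloor\ge\rho t/(2k)\ge2$, we have
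\[
\Delta\ge\frac{b^2}{(\log n)^{O(1)}}\ge sb\ge\frac{sb^t}{n}.
\]
So $\Delta\ge1$ and $\xi=1$.

Under \HP, combining Theorem~\ref{thm:reduction}, Proposition~\ref{prop:source}\ref{Pa} and~\eqref{eq:mu-sharp} gives
\[
\log_n(\Time/\epsilon)\ge\frac{\kappa\rho t}{16}-t\Bigl(1-\frac a\ell\Bigr)-o(t)-O(1).
\]
This proves \ref{S3} for a sufficiently small $c$.

Under \HL, with $a=\ell$ and $\rho=\frac12$, Proposition~\ref{prop:source}\ref{Pc} gives instead
\[
\log_n(\Time/\epsilon)\ge\frac{\kappa t}{336\log\log n}-O\Bigl(\frac{t}{(\log\log n)^2}\Bigr)-O(1).
\]
This proves \ref{S4}.

For \ref{S5}, choose $\eta$ so small that $\rho\ge1-\delta/4$, and take $k=t$, which is now fixed. Then $\Delta=\Theta(b^\rho/\log n)\ge1$ and $\xi\le b^{1-\rho}n^{o(1)}$. As $b^s\le n^{ta/\ell}$, the bound~\eqref{eq:mu-sharp} yields
\[
\mu(s,t)\,\xi^s\le n^{t(1-\rho a/\ell)+o(1)}\le n^{(1/2-3\delta/4)t+o(1)}.
\]
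We apply Proposition~\ref{prop:source}\ref{Pb} with $\delta/4$ in place of $\delta$. Theorem~\ref{thm:reduction} then gives $\log_n(\Time/\epsilon)\ge\delta t/2-O(1)$, which is at least $\delta\ell/4$ once $\ell\ge\ell_0(\delta)$. \qed

\section{Constant Density: Proof of Theorem~\ref{thm:constant}}\label{sec:constant}

We choose $n$ and $m$ so that sets of size $m$ exist but are few.

\paragraph{Choice of parameters}
For $m\ge2$, let $t_m=\lfloor\gamma m\rfloor$ and $s_m=m-t_m$. Write $\mu_n(m)=\binom n{s_m}\binom n{t_m}q^{s_mt_m}$, and let $n_m$ be the least $n$ with $\mu_n(m)\ge m$. Then $n_2=3$ and $n_m\ge s_m\ge m/2$.

Let $C=\lceil5b\rceil$. We claim that $n_{m+1}\le Cn_m$. Multiplying $n$ by $C$ multiplies $\mu_n(m)$ by at least $C^m$. Passing from $m$ to $m+1$ increases exactly one of $s_m,t_m$ by one. This multiplies $q^{s_mt_m}$ by at least $q^m$, and it does not decrease the binomial coefficients because $Cn_m\ge2m+1$. Thus $\mu_{Cn_m}(m+1)\ge(Cq)^mm\ge m+1$, as claimed.

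Let $m$ be the first index with $n_m\ge N$, and put $n=n_m$, $s=s_m$ and $t=t_m$. Then $N\le n\le CN$.

From $\mu(s,t)\ge1$ we get $st\le m\log_bn$. Hence $t\le2\log_bn$ and $m\le(t+1)/\gamma=O(\log^2n)$. It follows that
\[
\frac{\mu_n(m)}{\mu_{n-1}(m)}=\frac{n^2}{(n-s)(n-t)}\le2,
\]
and the minimality of $n$ gives
\begin{equation}\label{eq:mu-const}
m\le\mu(s,t)\le2m.
\end{equation}
Since $\mu(s,t)\ge(n/m)^mq^{st}$ and $2m\le2^m$, we also have $st\ge m\log_b(n/2m)$. The two bounds on $st$, together with $(1-\gamma)m\le s\le m$, show that
\begin{equation}\label{eq:bt}
\sqrt n\le\frac n{2m}\le b^t\le n^{1/(1-\gamma)}\le n^{1+2\gamma}.
\end{equation}
In particular $t=\Theta(\log n)$, so $st=(1+o(1))\gamma(1-\gamma)m^2$. The same two bounds now give $m=(1+o(1))\aS$.

\paragraph{Existence}
We have $\frac1s\log\binom nt=\Omega(\gamma\log n)=\Omega((\log\log n)^2)$, whereas $\log s=O(\log\log n)$. By Lemma~\ref{lem:exist} and~\eqref{eq:mu-const}, an $(s,t)$-set exists whp. It is $\gamma$-balanced and has size $m$.

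\paragraph{Impossibility}
A $\gamma$-balanced set of size at least $m$ has more than $\gamma m-1$ vertices on one side and more than $(1-\gamma)m-1$ on the other. These numbers are integers, so they are at least $t$ and $s-1$ respectively. Running the given algorithm on both orientations, we find an $(s-1,t)$-set with probability at least $\epsilon/2$. Since $t\gg1/\gamma$, we may again assume that $\epsilon/2\ge n^{-t}$. By~\eqref{eq:mu-const} and~\eqref{eq:bt},
\[
\mu(s-1,t)\le b^t\mu(s,t)\le n^2.
\]

Take $k=\lfloor\rho/(12\gamma)\rfloor$. If $c$ is small, then $k\ge\rho/(24\gamma)$ and $k$ exceeds any prescribed constant. The lower bound on $\gamma$ gives $k=o(\log n)$, so $k\le\min\{t,\frac12\log n\}$. By~\eqref{eq:bt},
\[
b^{\rho\lfloor t/k\rfloor}\ge(b^t)^{\rho/(2k)}\ge n^{3\gamma}.
\]
The lower bound on $\gamma$ also shows that $n^\gamma$ exceeds every fixed power of $\log n$. So, with $s-1$ in place of $s$ in~\eqref{eq:Delta},
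\[
\Delta\ge\frac{n^{3\gamma}}{(\log n)^{O(1)}}\ge s\,n^{2\gamma}\ge\frac{sb^t}n.
\]
Hence $\Delta\ge1$ and $\xi=1$.

By Theorem~\ref{thm:reduction}, the list-sum problem with $k$ lists of length $\lfloor n/t\rfloor$ can be solved in time $n^{O(1)}\Time/\epsilon$. Parts \ref{Pa} and \ref{Pc} of Proposition~\ref{prop:source} give, respectively,
\[
\log_n(\Time/\epsilon)\ge\frac{\kappa k}2-O(1)\qquad\text{and}\qquad\log_n(\Time/\epsilon)\ge\frac{\kappa k}{21\log\log n}-O(1).
\]
As $k\ge\rho/(24\gamma)$, these bounds imply \ref{C1} and \ref{C2} for a sufficiently small $c$. \qed

\end{document}
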